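\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\BS}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qf}{\mathsf{Q}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Timing Channel: A Counting Proof of the\\ Finite Block-Length Achievable Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riedl, Coleman and Singer gave a second-order lower bound on the size of codes for the discrete-time queue with geometric service times. We prove it, for all rates $0<\lambda<\mu<1$ and every maximal error probability $0<\epsilon<1$, by counting the inputs that can produce a given output. The only results quoted are the Berry--Esseen theorem for i.i.d.\ sums and the de Moivre--Laplace estimate. The proof also removes a loss of $\frac12\log n$ from the bound and gives a two-term formula for its variance.
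\end{abstract}

\section{Introduction}

A message is encoded in the arrival times of packets at a discrete-time queue with geometric service of rate $\mu$, and the receiver watches the departures for $n$ slots. Let $N(\epsilon,n)$ be the largest number of messages that can be sent with maximal error probability below $\epsilon$. The main theorem of Riedl, Coleman and Singer \cite[Theorem 7]{RCS}, see also \cite{RCS11}, states that for $0<\lambda<\mu<1$ and $0<\epsilon<1$,
\begin{equation}
\label{eq:old}
\log N(\epsilon,n)\ge nC-\sqrt n\,\sigma\Qf^{-1}(\epsilon)-\tfrac12\log n+O(1).
\end{equation}
Here $C$ and $\sigma^2$ are the mean and the asymptotic variance, per slot, of the information density when the queue is in equilibrium with Bernoulli$(\lambda)$ arrivals.

Their argument, the only earlier proof of \eqref{eq:old} known to us, uses Burke's theorem to write the information density as an additive functional of a Markov chain with infinitely many states. A Lyapunov function gives geometric ergodicity, the spectral theory of \cite{KM} gives an Edgeworth expansion under a nonlattice condition, and Feinstein's lemma gives the code. The variance is then evaluated by solving a recursion with generating functions.

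The proof below needs none of these steps. We give every codeword $m$ packets. Once the output is known, such a codeword is determined by saying which of the \emph{busy} slots carry an arrival. So at most $\binom wm$ inputs can explain the output with at most $w$ busy slots. The true input needs no more busy slots than the sum of its $m$ service times, and these are i.i.d. A union bound then gives \eqref{eq:old} without the term $-\frac12\log n$ (Theorem~\ref{thm:main}). We treat achievability only and prove no converse.

\section{Basic Definitions and Conventions}

\begin{itemize}
\item The numbers $0<\lambda<\mu<1$ and $0<\epsilon<1$ are fixed. Constants in $O(\cdot)$ may depend on them, but not on $n$.
\item Logarithms are natural, $\bar s=1-s$, and $H(s)=-s\log s-\bar s\log\bar s$.
\item $\Qf(\xi)$ is the probability that a standard normal variable exceeds $\xi$.
\item The \emph{Berry--Esseen theorem} \cite[Vol.~II, Ch.~XVI]{Feller}: if $S_1,S_2,\dots$ are i.i.d.\ with mean $s$, variance $v>0$ and $\E|S_1|^3<\infty$, then
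\[
\sup_{\xi}\Big|P\Big(\sum_{j=1}^m S_j\ge ms+\xi\sqrt{mv}\Big)-\Qf(\xi)\Big|=O(m^{-1/2}).
\]
\item The \emph{de Moivre--Laplace estimate} \cite[Vol.~I, Ch.~VII]{Feller}: for fixed $s\in(0,1)$ and integers $k\to\infty$ and $j=sk+O(\sqrt k)$,
\begin{equation}
\label{eq:dml}
\log\binom kj=-\log\big(s^j\bar s^{\,k-j}\big)-\tfrac12\log k+O(1).
\end{equation}
\end{itemize}

\section{System Description and Preliminaries}

The channel and the notion of a code are those of \cite{RCS}. An input $\BS x=(q_0,\tilde x_1,\dots,\tilde x_{n-1})$ consists of an initial queue length $q_0\in\{0,1,2,\dots\}$ and arrival indicators $\tilde x_i\in\{0,1\}$. The output $\BS y=(\tilde y_0,\dots,\tilde y_{n-1})$ lists the departure indicators, and the queue length obeys
\begin{equation}
\label{eq:queue}
q_i=q_{i-1}+\tilde x_i-\tilde y_{i-1},\qquad 1\le i\le n-1.
\end{equation}
Slot $i$ is \emph{busy} if $q_i>0$ and \emph{idle} otherwise. Nothing departs in an idle slot. In a busy slot the server tosses a coin with probability $\mu$ of heads and releases a packet on heads.

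\begin{definition}
An $\epsilon$-code of size $M$ consists of inputs $\BS x^{(1)},\dots,\BS x^{(M)}$ and disjoint sets of outputs $\mathrm D^{(1)},\dots,\mathrm D^{(M)}$ with $P(\mathrm D^{(k)}|\BS x^{(k)})>1-\epsilon$ for every $k$. The largest possible size is $N(\epsilon,n)$.
\end{definition}

If $P(\BS y|\BS x)>0$, let $B(\BS x,\BS y)$ be the number of busy slots among $0,\dots,n-1$. Otherwise put $B(\BS x,\BS y)=\infty$. Our codewords will come from
\[
\mathrm T_m=\Big\{\BS x: q_0=0,\ \sum_{i=1}^{n-1}\tilde x_i=m\Big\},\quad |\mathrm T_m|=\binom{n-1}m,
\]
where $1\le m\le n-1$.

Let the server read its tosses, one per busy slot, from an infinite i.i.d.\ sequence that is independent of the input. Write $W_m$ for the position of the $m$th head in this sequence, and $W_0=0$. Then $W_m$ is a sum of $m$ i.i.d.\ geometric variables with mean $1/\mu$ and variance $\bar\mu/\mu^2$. An input with $m$ packets leaves the queue empty for good after the $m$th head. Hence the output $\BS Y$ produced by any $\BS x\in\mathrm T_m$ satisfies
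\begin{equation}
\label{eq:work}
B(\BS x,\BS Y)\le W_m,
\end{equation}
whether or not all packets leave within the block.

\begin{lemma}
\label{lem:count}
For every output $\BS y$ and every integer $w\ge m$, at most $\binom wm$ inputs $\BS x\in\mathrm T_m$ satisfy $B(\BS x,\BS y)\le w$.
\end{lemma}

The proof, in Section~\ref{sec:count}, runs the queue backwards. It is a counting version of the time reversal behind Burke's theorem \cite{Reich}. Prabhakar and Gallager \cite{PG} used bijections of a similar kind to compare the entropies of arrivals and departures. Recently Feng, Gong and Zhang \cite{FGZ} used a reversal that preserves the busy time to study the continuous-time exponential queue with a hard packet budget, and they obtained a Gaussian approximation for that channel.

\begin{lemma}
\label{lem:code}
Let $p\ge\max_wP(W_m=w)$, and let $t>m$ be an integer with $P(W_m\ge t)+p\le\epsilon$. Then there is an $\epsilon$-code with codewords in $\mathrm T_m$ and size at least
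\[
\frac18\binom{n-1}{m}\Big/\binom{t}{m+1}.
\]
\end{lemma}

The proof is in Section~\ref{sec:code}. It is the random-coding union argument, as in \cite{PPV}, followed by the usual expurgation. The decoder picks the codeword that needs the fewest busy slots. This is the maximum-likelihood rule, studied for queues by Sundaresan and Verd\'u \cite{SV}, who also considered codes with a fixed number of packets and a fixed observation window.

\section{Finite-Length Scaling}

Put $\alpha=\log(\bar\lambda/\lambda)-H(\mu)/\mu$ and $\beta=-\log\bar\mu$. Define $C$ and the positive numbers $\tau,\sigma$ by
\begin{equation}
\label{eq:const}
\begin{gathered}
C=H(\lambda)-\frac\lambda\mu H(\mu),\\
\tau^2=\frac{\lambda\bar\mu}{\mu^2}\beta^2,\qquad
\sigma^2=\lambda\bar\lambda\alpha^2+\tau^2.
\end{gathered}
\end{equation}
The first expression is the capacity formula of Bedekar and Azizo\u{g}lu \cite{BA}, the discrete-time counterpart of the one in \cite{AV}. All our computations go through one affine function,
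\begin{align}
\ell(d,b)&=\log\frac{\mu^d\bar\mu^{\,b-d}}{\lambda^d\bar\lambda^{n-d}}\nonumber\\
&=nC+\alpha(d-\lambda n)-\beta(b-d/\mu).
\label{eq:ell}
\end{align}
To check the second line, note that the numerator has logarithm $-dH(\mu)/\mu-\beta(b-d/\mu)$ and the denominator has logarithm $-nH(\lambda)-(d-\lambda n)\log(\bar\lambda/\lambda)$.

We first record that $C$ and $\sigma$ are the constants of \cite{RCS}. There they are defined through the \emph{equilibrium input}. Its arrivals are i.i.d.\ Bernoulli$(\lambda)$, and $Q_0$ is independent of them with law
\[
\pi(0)=1-\frac\lambda\mu,\qquad
\pi(q)=\frac{\pi(0)}{\bar\mu}\Big(\frac{\lambda\bar\mu}{\bar\lambda\mu}\Big)^q\quad(q\ge1).
\]
This law satisfies the balance equations $\pi(0)\lambda=\pi(1)\bar\lambda\mu$ and $\pi(q)\lambda\bar\mu=\pi(q+1)\bar\lambda\mu$ for $q\ge1$, so every $Q_i$ has law $\pi$. Let
\[
f(\tilde y,q)=\log\frac{P(\tilde y|q)}{\lambda^{\tilde y}\bar\lambda^{1-\tilde y}},\qquad
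I_n=\sum_{i=0}^{n-1}f(\tilde Y_i,Q_i),
\]
where $P(\cdot|q)$ is the law of the departure indicator at queue length $q$. The constants of \cite{RCS} are, by definition, the two left-hand sides in the next theorem.

\begin{theorem}
\label{thm:var}
Under the equilibrium input,
\[
\E f(\tilde Y_0,Q_0)=C,\qquad \lim_{n\to\infty}\frac1n\Var(I_n)=\sigma^2 .
\]
\end{theorem}

The proof, in Section~\ref{sec:var}, reduces to the variance of a random sum. The theorem serves only to identify the constants and plays no part in the construction of the code. We now come to the main result, which implies \eqref{eq:old}.

\begin{theorem}
\label{thm:main}
For $0<\lambda<\mu<1$ and $0<\epsilon<1$,
\[
\log N(\epsilon,n)\ge nC-\sqrt n\,\sigma\Qf^{-1}(\epsilon)+O(1).
\]
\end{theorem}

\begin{proof}
Write $z=\Qf^{-1}(\epsilon)$. Let $m=\lfloor\lambda(n-1)+u\sqrt n\rfloor$, where the constant $u$ is chosen below, and let $n$ be large. By the Berry--Esseen theorem there is a constant $A$ such that
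\[
\Big|P\Big(W_m\ge\frac{m+\xi\sqrt{m\bar\mu}}{\mu}\Big)-\Qf(\xi)\Big|\le\frac A{\sqrt n}
\quad\text{for all }\xi.
\]
Since $\Qf$ is continuous, no atom of $W_m$ has mass above $p=2A/\sqrt n$. Take
\[
\xi_n=\Qf^{-1}\Big(\epsilon-\frac{3A}{\sqrt n}\Big),\qquad
t=\Big\lceil\frac{m+\xi_n\sqrt{m\bar\mu}}{\mu}\Big\rceil .
\]
Then $t>m$ and $P(W_m\ge t)+p\le\epsilon$, so Lemma~\ref{lem:code} applies. Because $\xi_n=z+O(n^{-1/2})$ and $\sqrt m=\sqrt{\lambda n}+O(1)$, we have
\[
\beta(t-m/\mu)=\sqrt n\,\tau z+O(1).
\]
Now apply \eqref{eq:dml} to $\binom{n-1}m$ with $s=\lambda$, and to $\binom t{m+1}$ with $s=\mu$. The two terms $\frac12\log k$ differ by $O(1)$. With \eqref{eq:ell} this gives
\begin{align}
\log N(\epsilon,n)&\ge\ell(m,t)+O(1)\nonumber\\
&=nC+\sqrt n\,(\alpha u-\tau z)+O(1).
\label{eq:u}
\end{align}
Choose $u=-\lambda\bar\lambda\alpha z/(\sigma+\tau)$. Since $\lambda\bar\lambda\alpha^2=\sigma^2-\tau^2$, we get $\alpha u-\tau z=-\sigma z$.
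\end{proof}

As in \cite{RCS}, the definition of $N(\epsilon,n)$ does not restrict the number of packets. If every codeword must have at most $\lambda(n-1)$ packets, take $u=0$ in \eqref{eq:u}. This gives the same bound with $\tau$ in place of $\sigma$, which is at least as good when $\epsilon\le1/2$. It is the gain from constant composition that is familiar for memoryless channels with a cost constraint \cite{Hayashi}.

For the example $\lambda=0.2$, $\mu=0.8$ of \cite{RCS}, we find $C\approx0.3753$, $\tau^2\approx0.1619$ and $\sigma^2\approx0.2545$. The last value agrees with the longer closed form in \cite[Theorem 6]{RCS}.

\section{Proof of Lemma \ref{lem:count}}
\label{sec:count}

Fix $\BS y$, and let $\BS x\in\mathrm T_m$ satisfy $B(\BS x,\BS y)\le w$. Slot $0$ is idle. No packet leaves an empty queue, so $q_{i-1}\ge\tilde y_{i-1}$, and \eqref{eq:queue} gives $q_i\ge\tilde x_i$. Thus every arrival falls in a busy slot. List the bits $\tilde x_i$ of the busy slots from the last slot to the first, and append zeros to reach length $w$. The result is a binary word of length $w$ with exactly $m$ ones.

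This word and $\BS y$ determine $\BS x$. Start from the known value
\[
q_{n-1}=m-\sum_{i=0}^{n-2}\tilde y_i
\]
and proceed through $i=n-1,\dots,1$. If $q_i=0$, then $\tilde x_i=0$. If $q_i>0$, then $\tilde x_i$ is the next unread bit of the word. In both cases $q_{i-1}=q_i-\tilde x_i+\tilde y_{i-1}$ is now known. So distinct inputs give distinct words, and there are $\binom wm$ possible words.\hfill$\square$

\section{Proof of Lemma \ref{lem:code}}
\label{sec:code}

Let $R=\binom{n-1}m\big/\binom t{m+1}$. If $R<4$, a single codeword suffices. Otherwise put $M=\lfloor R/4\rfloor\ge R/8$, and draw $\BS x^{(1)},\dots,\BS x^{(2M)}$ independently and uniformly from $\mathrm T_m$. Given this list, send $\BS x^{(k)}$ and let $e_k$ be the probability that
\[
W_m<t\quad\text{and}\quad B(\BS x^{(l)},\BS Y)\le W_m\ \text{ for some }l\ne k .
\]
For $l\ne k$, the random codeword $\BS x^{(l)}$ is independent of $(\BS Y,W_m)$. Lemma~\ref{lem:count} and the identity $\sum_{w=m}^{t-1}\binom wm=\binom t{m+1}$ therefore give
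\begin{align*}
\E e_k&\le(2M-1)\sum_{w=m}^{t-1}P(W_m=w)\frac{\binom wm}{\binom{n-1}m}\\
&\le\frac{(2M-1)p}{R}<\frac p2 .
\end{align*}
Fix a list with $\sum_ke_k<Mp$. At least $M$ of its indices have $e_k<p$, and we keep those. The sets
\[
\mathrm D^{(k)}=\{\BS y: B(\BS x^{(k)},\BS y)<B(\BS x^{(l)},\BS y)\text{ for all }l\ne k\}
\]
are disjoint. If $\BS x^{(k)}$ is sent and $\BS Y\notin\mathrm D^{(k)}$, then by \eqref{eq:work} some $l\ne k$ has $B(\BS x^{(l)},\BS Y)\le W_m$. So each kept codeword has error probability at most $P(W_m\ge t)+e_k<\epsilon$.\hfill$\square$

\section{Proof of Theorem \ref{thm:var}}
\label{sec:var}

Let $D$ be the number of departures in the block and $B$ the number of busy slots. By the definition of $f$, we have $I_n=\ell(D,B)$. Let $K=Q_0+\sum_{i=1}^{n-1}\tilde X_i$ be the total number of packets. It is independent of the coin tosses, and
\[
\E K=\lambda n+O(1),\qquad \Var K=\lambda\bar\lambda n+O(1).
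\]
As is customary for stable queues, we compare the work done with the work offered, that is, $(D,B)$ with $(K,W_K)$.

The number of packets left at the end is $L=K-D=Q_{n-1}-\tilde Y_{n-1}$. It lies between $0$ and $Q_{n-1}$, so
\[
\E L^2\le\sum_qq^2\pi(q)=O(1).
\]
The number of further tosses needed to release these packets is $W_K-B$. Conditioning on the input and the output fixes $L$ and the first $B$ tosses, and leaves the later tosses i.i.d. So $W_K-B$ is conditionally a sum of $L$ independent copies of $W_1$, and
\[
\E(W_K-B)^2\le\E L^2\cdot\E W_1^2=O(1).
\]
By \eqref{eq:ell}, it follows that $\E(I_n-J_n)^2=O(1)$, where
\[
J_n=\ell(K,W_K)=nC+\alpha(K-\lambda n)-\beta(W_K-K/\mu).
\]
Hence the means of $I_n$ and $J_n$ differ by $O(1)$, and so do their standard deviations.

Given $K$, the variable $W_K-K/\mu$ has mean $0$ and variance $K\bar\mu/\mu^2$. Therefore $\E J_n=nC+O(1)$ and
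\[
\Var J_n=\alpha^2\Var K+\beta^2\frac{\bar\mu}{\mu^2}\E K=n\sigma^2+O(1).
\]
This shows that $\Var(I_n)/n\to\sigma^2$. By stationarity, $n\,\E f(\tilde Y_0,Q_0)=\E I_n=nC+O(1)$, so $\E f(\tilde Y_0,Q_0)=C$.\hfill$\square$

\end{document}
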